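# Zero-Bias Kernel Density Estimation Without Convexity

Claude

*Autonomous unpublished manuscript*

SUMMARY: Sain and Scott showed that a nonnegative kernel estimator can be made exactly unbiased at points where the density is convex, by letting the bandwidth depend on the estimation point. That device fails at the main mode. We show that no shape restriction is needed if the bandwidth depends on the data point instead. In any dimension, and on any compact set near which the density is continuous and positive, a single bandwidth function makes the bias vanish identically. The estimate is itself a probability density, and all bandwidths can be kept below any prescribed $h$. If the density on $\mathbb R^d$ has Hölder smoothness greater than $d$ and the kernel is mildly regular, the mean squared error is $O(1/(nh^d))$ uniformly on the set, hence $O(n^{-1})$ for fixed $h$. The smoothness threshold is sharp: with only $d$ continuous derivatives, zero bias can force infinite integrated variance.

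KEY WORDS: Sample Point Estimator, Bias Elimination, Oracle Bandwidth, Fixed Point.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a bounded density $f$ on $\mathbb R^d$, let the kernel $K$ be a probability density, and write $K_h(x)=h^{-d}K(x/h)$. The kernel estimator is

$$\hat f_1(x|h)=\frac1n\sum_{i=1}^nK_h(x-X_i).\tag{1}$$

For symmetric $K$ and smooth $f$, its bias is of order $h^2$ and its variance is of order $1/(nh^d)$. The bandwidth can be adapted locally in two ways. The *balloon estimator* takes $h=h(x)$ in (1). The *sample point estimator* of Breiman, Meisel, and Purcell (1977) is

$$\hat f_2(x|g)=\frac1n\sum_{i=1}^nK_{g(X_i)}(x-X_i).\tag{2}$$

Unlike the balloon estimator, (2) always integrates to one.

Exact removal of the bias has been studied for the balloon estimator. Sain and Scott (2002, Theorems 2.1 and 2.3) proved that where a univariate density is positive and convex, some bandwidth $h_0(x)$ gives zero bias, and hence a mean squared error (MSE) of order $n^{-1}$. Hazelton (1998) also studied such bandwidths, which exist at some points outside the convex regions as well. Sain (2003) developed approximations to them, and Devroye and Lugosi (2000) showed that data-based balloon estimators cannot match the ideal one. For fixed bandwidths, Chacón et al. (2007) discuss zero bias for special densities and kernels that take negative values.

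For the sample point estimator, the literature lowers the order of the bias. The square root law of Abramson (1982), suitably clipped (Terrell and Scott, 1992; McKay, 1993), gives $O(h^4)$ for densities with four derivatives. Jones, McKay, and Hu (1994) reach $O(h^6)$ with six derivatives. Giné and Sang (2010) prove the corresponding uniform rates on bounded sets where $f$ is bounded away from zero. Hall and Minnotte (2002) obtain arbitrarily high finite orders by moving the data. We know of no published result that removes the bias of (2) for a general density, although Sain and Scott (2002, Section 6) suspected that the zero-bias phenomenon plays a part in its behavior.

This paper removes the convexity hypothesis from the zero-bias theorem. Section 2 explains why this requires passing from (1) to (2). It then establishes existence, the parametric rate, and the sharp smoothness threshold. Like $h_0(x)$, our bandwidth functions depend on $f$, and Section 3 bounds the cost of using a pilot estimate.

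## 2. EXISTENCE OF ZERO-BIAS BANDWIDTH FUNCTIONS

To see the limits of the balloon estimator, let $f$ and $K$ both be the $N(0,1)$ density. Then $E\hat f_1(x|h)$ is the $N(0,v)$ density at $x$, with $v=1+h^2$. Its logarithmic derivative in $v$ is $(x^2-v)/(2v^2)$. The bias is therefore negative for every $h>0$ on $[-1,1]$, which carries 68% of the probability. For $|x|<1$ its size is at least a multiple of $\min(h^2,1)$, and no bandwidth improves on the rate $n^{-4/5}$. More generally, $K_h*f<f$ at a unique global maximum of any density, whatever $K$ and $h$ are.

The mean of (2) is $T_gf(x)$, where

$$T_gu(x)=\int K_{g(y)}(x-y)\,u(y)\,dy .$$

Zero bias on a set $S$ thus asks one function $g$ to solve a continuum of coupled nonlinear equations.

Call $K$ *admissible* if it is a Borel probability density vanishing outside the unit ball, or the standard normal density. Call an admissible kernel *regular* if it is continuous and radially symmetric, and $|K(x)-K(0)|\le C|x|^\gamma$ for some $\gamma\in(0,1)$. The triangular, Epanechnikov, biweight, triweight and normal kernels are regular.

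**Theorem 2.1 (Existence of $g_0$)** *Let $K$ be admissible and let $S\subset\mathbb R^d$ be compact. Suppose that $f$ is continuous and $f\ge m>0$ on an open set $U\supset S$. Then for every $h\in(0,1]$ there is a Borel function $g_0:\mathbb R^d\to(0,h]$ such that*

$$\mathrm{Bias}[\hat f_2(x|g_0)]=0\qquad\text{for every }x\in S.$$

Proof: See Appendix.

*Remark 1.* In outline, the proof splits $f$ into nonnegative layers with smaller and smaller bandwidths. Each fine layer cancels the bias of the preceding one, and the coarsest layer supplies the mass this requires. The layers are then replaced by finely interlaced sets, so that each data point receives one nonrandom bandwidth. A fixed point argument absorbs the error of this replacement.

The cancellation is a multiscale form of twicing (Stuetzle and Mittal, 1979). The interlacing and the fixed point follow ideas from the elimination of randomization (Dvoretzky, Wald, and Wolfowitz, 1951) and from relaxed controls (Warga, 1972).

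*Remark 2.* The set $S$ cannot in general be enlarged to all of $\{f>0\}$. Zero bias there would mean that $X+g(X)Z$ has the law of $X$, where $Z\sim K$ is independent of $X\sim f$. If $K$ is symmetric and $E|X|<\infty$, this contradicts Jensen's inequality for the strictly convex function $(1+|x|^2)^{1/2}$. There is no such obstacle on a circle or torus, where the proof gives zero bias everywhere for every positive continuous density.

The next theorem shows that removing the bias costs only a constant factor in variance. Here $C^\beta$ denotes the usual Hölder space.

**Theorem 2.2 (MSE of $\hat f_2(x|g_0)$)** *In Theorem 2.1, suppose also that $K$ is regular and $f\in C^\beta(U)$ for some $\beta>d$. Then $g_0$ can be chosen so that, in addition,*

$$\sup_{x\in S}\mathrm{MSE}[\hat f_2(x|g_0)]\le\frac1n\sup_{x\in S}\int K_{g_0(y)}(x-y)^2f(y)\,dy\le\frac{C}{nh^d}.\tag{3}$$

*The function $g_0$ does not depend on $n$. The constant $C$ depends on neither $n$ nor $h$, and depends on $f$ only through $m$ and upper bounds for $\sup f$ and $\|f\|_{C^\beta(U)}$.*

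Proof: See Appendix.

*Remark 1.* For the normal example above, the MSE is $O(n^{-1})$ uniformly on any prescribed bounded interval, including the mode. On the line, a Hölder continuous first derivative is enough.

*Remark 2.* The order in $h$ is best possible. If $K$ vanishes outside the unit ball, $g\le h$, and the bias at $x$ is zero, then by Cauchy–Schwarz the integral in (3) is at least $f(x)^2/P(|X-x|\le h)$. This is of order $h^{-d}$.

The condition $\beta>d$ is also best possible. We write $\widetilde K$ for the Fourier transform of $K$.

**Theorem 2.3 (Sharpness of $\beta>d$)** *Let $K$ be bounded and admissible, with $|\widetilde K(\xi)|\le C|\xi|^{-\nu}$ for some $\nu>d$. Let $S$ be compact with nonempty interior. Then there is a bounded, positive, $d$ times continuously differentiable density for which every Borel $g>0$ giving zero bias on $S$ satisfies*

$$\int_S\mathrm{Var}[\hat f_2(x|g)]\,dx=\infty\qquad\text{for all }n.$$

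Proof: See Appendix.

*Remark.* The hypothesis holds for the normal kernel in every dimension, and for all five kernels listed above when $d=1$. The density in Theorem 2.3 does have zero-bias bandwidth functions, by Theorem 2.1.

## 3. CHOOSING THE BANDWIDTH FUNCTION WITH DATA

No data-based estimator has pointwise MSE $O(n^{-1})$ uniformly over a Hölder class (Stone, 1980). Theorem 2.2 is therefore an oracle result, as is the corresponding theorem of Sain and Scott. The zero-bias property is nevertheless stable under errors in $f$.

Let $K$ be regular with compact support, and let $h\le1$ be less than the distance from $S$ to the complement of $U$. Let $\mathcal F$ be a countable set of densities $p$ with $p\le B$ everywhere, $p\ge m$ on $U$, and $\|p\|_{C^\beta(U)}\le B$, where $\beta>d$.

**Theorem 3.4 (Effect of a pilot estimate)** *Let $\check f$ be an $\mathcal F$-valued estimate independent of $X_1,\dots,X_n$, and let $\hat g$ be the bandwidth function that Theorem 2.2 assigns to $\check f$. For every density $f\le B$,*

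$$E\int_S[\hat f_2(x|\hat g)-f(x)]^2dx\le\Big(1+\sqrt{B/m}\Big)^2E\int_U(\check f-f)^2+\frac{C}{nh^d}.$$

Proof: Condition on $\check f$ and put $v=f-\check f$. Only points of $U$ contribute to $T_{\hat g}$ on $S$, and $T_{\hat g}\check f=\check f$ on $S$. The bias there is thus $T_{\hat g}v-v$. By Cauchy–Schwarz,

$$(T_{\hat g}v)^2\le \check f\;T_{\hat g}(1_Uv^2/\check f)\quad\text{on }S,$$

and the integral of the right side over $S$ is at most $(B/m)\int_Uv^2$. This gives the first term. Since $f\le(B/m)\check f$ on $U$, the variance is bounded by applying (3) to $\check f$. ∎

## 4. DISCUSSION

The restriction of zero bias to particular regions of the density comes from the form of the balloon estimator. For the sample point estimator, continuity and positivity suffice for zero bias, and smoothness beyond order $d$ secures the parametric rate.

The bandwidth functions constructed here are very irregular, and we do not propose them for practical use. They also take arbitrarily small values. This cannot be avoided in general, since $T_gf$ is infinitely differentiable when $K$ is and $\inf g>0$. We do not know when a continuous zero-bias function exists.

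## APPENDIX

**Reduction to periodic functions.** After a change of location and scale, assume $U\subset(0,1)^d$. It suffices to prove Theorems 2.1 and 2.2 for $h$ below a fixed threshold, since the function obtained at the threshold serves for larger $h$.

Choose $\psi\in C_c^\infty(U)$ with $0\le\psi\le1$ and $\psi=1$ on an open set $U'\supset S$. Let $F\ge m$ be the $\mathbb Z^d$-periodic extension of $\psi f+(1-\psi)m$ from the unit cube. If $K$ has compact support, $g\le h$, and $h$ is small, then $T_gf=T_gF$ on $S$. It is then enough to solve $T_gF=F$. The normal kernel needs a small correction, made in Lemma A.3.

Let $\mathcal C$ be the space of continuous periodic functions. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_\beta$ for the Hölder norm. For periodic $u$, the mean $\bar u$ and the norm $\|u\|_1$ are taken over the unit cube. The space $\ell^1(\mathcal C)$ consists of sequences with $\sum_j\|w_j\|<\infty$.

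The first lemma replaces layers by sets.

**Lemma A.1** *Let $\mathcal W\subset\ell^1(\mathcal C)$ be a relatively compact set of sequences $w=(w_j)_{j\ge0}$ with $w_j\ge0$, $w_0\ge\delta>0$ and $\sum_jw_j=F$. Let $H_j\in L^1(\mathbb R^d)$ and $\eta_j>0$ be given. Then there are partitions $(A_j(w))_{j\ge0}$ of $\mathbb R^d$ into periodic Borel sets such that each map $w\mapsto1_{A_j(w)}$ is Lipschitz into $L^1$, and*

$$\|H_j*(F1_{A_j(w)}-w_j)\|\le\eta_j\qquad(j\ge0,\ w\in\mathcal W).$$

Proof: Put $p_j=w_j/(w_0+\dots+w_j)$. Then $p_0=1$ and

$$p_j\prod_{k>j}(1-p_k)=w_j/F.\tag{4}$$

The denominators are at least $\delta$, so $w\mapsto(p_j)$ is Lipschitz from $\mathcal W$ to $\ell^1(\mathcal C)$ and has relatively compact range. Hence

$$\omega(N):=\sup_{w\in\mathcal W}\max_Q\sum_k\operatorname{osc}_Qp_k\to0\qquad(N\to\infty),$$

where $Q$ runs over the dyadic cubes of side $2^{-N}$.

Take integers $N_0\le N_1\le\cdots$ and disjoint infinite sets $I_k$ of integers exceeding $N_k$. Let $\xi_k(y)\in[0,1]$ be the number whose binary digits are the digits of the fractional part of $y_1$ in the positions $I_k$. Under the uniform law on a dyadic cube of side $2^{-N_j}$, the variables $\xi_k$, $k\ge j$, are independent and uniform. Let $p_k^\circ(y)$ be the value of $p_k$ at the center of the dyadic cube of side $2^{-N_k}$ containing $y$.

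The set $\{\xi_k\le p_k^\circ\}$ has measure at most $\|p_k\|$ in the unit cube. By the Borel–Cantelli lemma, almost every $y$ has a largest $k$ with $\xi_k(y)\le p_k^\circ(y)$. Let $A_j(w)$ be the set where this index is $j$, and add the exceptional null set to $A_0(w)$. Since $\xi_k$ is uniform on each dyadic cube of side $2^{-N_k}$,

$$\|1_{A_j(w)}-1_{A_j(w')}\|_1\le\sum_k\|p_k-p_k'\|.$$

This is the Lipschitz property.

Now let $Q$ have side $2^{-N_j}$ and center $y_Q$. Replacing every $p_k^\circ$, $k\ge j$, by the constant $p_k(y_Q)$ changes $A_j\cap Q$ by a set of measure at most $\omega(N_j)|Q|$. By (4),

$$\left|\frac{|A_j\cap Q|}{|Q|}-\frac{w_j(y_Q)}{F(y_Q)}\right|\le\omega(N_j).$$

By equicontinuity, the averages of $b=F1_{A_j}-w_j$ over these cubes tend to zero as $N_j\to\infty$, uniformly in $w$ and in the other $N_k$. Also $\|b\|\le\|F\|$. It follows that $\|H*b\|\to0$ with the same uniformity, first for continuous $H$ with compact support and then, by approximation, for $H=H_j$. Choose the $N_j$ large enough, one after another. ∎

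The second lemma lets a regular kernel imitate a smoother one. The use of an irregular perturbation to gain smoothness is in the spirit of Catellier and Gubinelli (2016).

**Lemma A.2** *Let $K$ be regular and $d<\beta<d+\gamma$. There is a radial admissible kernel $L$ with the following properties for each $s>0$.*

*(i) $\|L_s*a\|_{d+\gamma}\le C_s\|a\|$ for every bounded measurable $a$ on $\mathbb R^d$.*

*(ii) Let $\eta>0$, and let $\mathcal A$ be a uniformly bounded family of periodic functions that is relatively compact in $L^1$. Then some periodic Borel $\tau:\mathbb R^d\to[1/2,1]$ satisfies $\|T_{s\tau}a-L_s*a\|_\beta\le\eta$ for all $a\in\mathcal A$.*

Proof: For the normal kernel take $L=K$ and $\tau=1$. Otherwise write $K(x)=k(|x|)$, and consider $H=\int K_t\,\varphi(t)\,dt$ with $\varphi\in C_c^\infty(0,\infty)$. With $\varphi_1(t)=t^{1-d}\varphi(t)$,

$$H(x)-H(0)=\int_0^\infty[k(v)-k(0)]\,\varphi_1(|x|/v)\,\frac{dv}{v}.$$

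Only $v$ comparable to $|x|$ contributes. Thus $H$ is continuous, has compact support, and is smooth away from $0$, with derivatives of order $r\ge1$ bounded by $C_r|x|^{\gamma-r}$. Consequently, for every measurable $t(\cdot)$ with values in $[s/2,s]$,

$$\Big\|\int H_{t(y)}(\cdot-y)\,a(y)\,dy\Big\|_{d+\gamma}\le C_{H,s}\|a\|.\tag{5}$$

Indeed, the derivatives of order at most $d$ have integrable majorants and can be taken under the integral. To compare a derivative of order $d$ at points $x,x'$ a distance $l$ apart, split the integral at $|y-x|=2l$. The two parts are bounded by $C\|a\|$ times

$$\int_{|z|\le3l}|z|^{\gamma-d}dz\qquad\text{and}\qquad l\int_{|z|\ge l}|z|^{\gamma-d-1}dz,$$

and both of these are $O(l^\gamma)$.

Let $t_1,t_2,\dots$ be independent, where $t_i$ has a $C^\infty$ density that is positive exactly on $(2^{-2^{-i}},1)$. Let $Q_i$ be its quantile function, which is continuous on $[0,1]$. The product $\Pi_i=\prod_{l>i}t_l$ lies in $[1/2,1]$ and has a density in $C_c^\infty(0,\infty)$. Put $L^i=EK_{\Pi_i}$ and $L=L^0$. Then (5) applies to each $L^i$, which proves (i). Moreover $L^{i-1}=EL^i_{t_i}$.

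For (ii), set $\tau_0=1$ and

$$\tau_i(y)=\tau_{i-1}(y)\,Q_i(\{\lambda_iy_1\}),\qquad V_ia(x)=\int L^i_{s\tau_i(y)}(x-y)\,a(y)\,dy .$$

Here braces denote the fractional part, and the integers $\lambda_i$ will be chosen successively. If $\Theta(y,t)$ is bounded, continuous in $t$, and measurable with compact support in $y$, then

$$\int\Theta(y,\{\lambda y_1\})\,dy\to\int\!\!\int_0^1\Theta(y,t)\,dt\,dy\qquad(\lambda\to\infty).$$

For products $\Theta_1(y)\Theta_2(t)$ this is Fejér's lemma, and sums of products are dense in $L^1(dy;C[0,1])$.

Hence $V_ia(x)\to V_{i-1}a(x)$ as $\lambda_i\to\infty$, for each $x$ and $a$. By (5), the functions $V_ia$ are bounded in $C^{d+\gamma}$ uniformly in $\lambda_i$ and $a\in\mathcal A$. Also $\|V_ia\|\le C\|a\|_1$. The convergence is therefore uniform in $x$ and $a\in\mathcal A$, and by interpolation it holds in $C^\beta$.

Choose $\lambda_i$ so that $\|V_ia-V_{i-1}a\|_\beta\le2^{-i}\eta$ on $\mathcal A$, and put $\tau=\lim\tau_i$. Since $L^i\to K$ uniformly, $V_ia\to T_{s\tau}a$ pointwise. As $V_0a=L_s*a$, summing the increments proves (ii). ∎

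**The fixed point problem.** If $K$ is regular, fix $\beta\in(d,d+\gamma)$ and take $L$ from Lemma A.2. In Theorem 2.2 this only requires decreasing $\beta$. If $K$ is not regular, put $L=K$. For bandwidths $s_0=h$ and $s_1,s_2,\dots\in(0,h]$, define commuting operators on $\mathcal C$ by

$$P_ju=L_{s_j}*u,\qquad D_j=I-P_j .$$

Each $P_j$ is compact, by the Arzelà–Ascoli theorem. Since $|\widetilde L|<1$ away from the origin, $D_0$ is injective on functions of mean zero, and by the Fredholm alternative it is invertible on them. Let $Gq$ be the mean-zero solution of $D_0Gq=q-\bar q$, so that

$$q-Gq=\bar q-P_0Gq.\tag{6}$$

Put $\|q\|_*=\max(\|q\|,\|Gq\|)$ and $\Lambda=\max(1,\|G\|)$. Then $\|q\|_*\le\Lambda\|q\|$.

Let $\delta=m/8$, $0<\theta\le1/2$, $\epsilon_j=\delta\theta^j$, and $0<\eta_j\le\epsilon_{j+1}/(2\Lambda)$. For regular $K$, let $\mathcal E_j=\{e\in\mathcal C:\|e\|_\beta\le\eta_j\}$. Otherwise, let $\mathcal E_j$ consist of the $e$ with $\|e\|\le\eta_j$ in the closure of $\{L_{s_j}*a: a\text{ periodic and measurable},\ \|a\|\le\|F\|\}$. In both cases $\mathcal E_j$ is a compact convex subset of $\mathcal C$ containing $0$. On the closed convex set

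$$\mathcal D=\{(q,e_0,e_1,\dots):\ \|q\|_*\le\delta,\ e_j\in\mathcal E_j\}\subset\ell^1(\mathcal C),$$

define

$$u_1=F-4\delta-\sum_{j\ge2}\epsilon_j-(q-Gq)-e_0,\qquad u_{j+1}=D_ju_j-e_j\quad(j\ge1).\tag{7}$$

Each $u_j$ is continuous on $\mathcal D$. By (6), its range is relatively compact in $\mathcal C$. This range does not depend on $s_j,s_{j+1},\dots$.

**Lemma A.3** *Let $h$ be small, and suppose that*

$$\|u_j\|_*\le\epsilon_j\quad\text{on }\mathcal D\text{ for all }j\ge2.\tag{8}$$

*For the normal kernel suppose also that $\eta_0\ge c/\Lambda$, with $c>0$ independent of $h$. Then there are a Borel partition $(A_j)_{j\ge0}$ and a Borel function $g$ with $s_j/2\le g\le s_j$ on $A_j$, such that $T_gf=f$ on $S$ and*

$$T_g(F1_{A_j})\le\|F\|+\delta\quad(j=0,1),\qquad T_g(F1_{A_j})\le3\epsilon_j\quad(j\ge2).\tag{9}$$

Proof: For a point of $\mathcal D$, put

$$q'=\sum_{j\ge2}u_j-e_0,\qquad w_1=u_1,\qquad w_j=\epsilon_j+u_j\quad(j\ge2),$$

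$$w_0=F-\sum_{j\ge1}w_j=4\delta-Gq+q-q'.$$

We have $\sum_{j\ge2}\epsilon_j\le\delta/2$, $\|e_0\|_*\le\delta/4$ and $F\ge8\delta$. With (8), these give $\|q'\|_*\le\delta$, $w_0\ge\delta$, $w_1\ge\delta$, and $0\le w_j\le2\epsilon_j$ for $j\ge2$. Because the bounds in (8) are summable, $q'$ and $w=(w_j)$ are continuous on $\mathcal D$, with relatively compact ranges in $\mathcal C$ and $\ell^1(\mathcal C)$ respectively.

Apply Lemma A.1 to the range $\mathcal W$ of $w$, with $H_j=L_{s_j}$. If $K$ is not regular, use the tolerances $\eta_j$ and put $\tau_j=1$. If $K$ is regular, use tolerances so small that

$$\|L_{s_j}*(F1_{A_j(w)}-w_j)\|_\beta\le\eta_j/4.$$

This is possible by Lemma A.2(i) and interpolation. Then take $\tau_j$ from Lemma A.2(ii), with $s=s_j$, $\eta=\eta_j/4$ and $\mathcal A=\{F1_{A_j(w)}:w\in\mathcal W\}$. This family is relatively compact in $L^1$ by the Lipschitz property.

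In either case $\tau_j$ does not depend on $w$. Let $g=s_j\tau_j$ on $A_j(w)$, and put

$$e_j'=T_g(F1_{A_j(w)})-P_jw_j .$$

Then $e_j'\in\mathcal E_j$, and $\|e_j'\|_\beta\le\eta_j/2$ for regular $K$. This also gives (9).

Each $e'_j$ depends continuously on $w$, because $T_{s_j\tau_j}$ takes uniformly bounded, $L^1$-convergent sequences to uniformly convergent ones. This is immediate for bounded $K$. For unbounded $K$ the operator is a convolution, and the claim follows by truncating $K$.

Thus $(q,e)\mapsto(q',e')$ is a continuous map of $\mathcal D$ into a relatively compact subset of $\mathcal D$. By Schauder's theorem it has a fixed point. There $w_0=4\delta-Gq$, and by (7), $P_ju_j+e_j=u_j-u_{j+1}$ for $j\ge1$. Hence, at every point of $\mathbb R^d$,

$$T_gF=\sum_{j\ge0}(P_jw_j+e_j)=4\delta-P_0Gq+e_0+\sum_{j\ge2}\epsilon_j+u_1=F-\bar q.\tag{10}$$

Since $g$ is periodic, $T_gF$ and $F$ have the same mean. So $\bar q=0$ and $T_gF=F$. This completes the proof for kernels with compact support.

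For the normal kernel, take $\chi\in C_c^\infty(U')$ equal to $1$ on $S$. Extend $\chi\,T_g(f-F)$ periodically, and make its mean zero by subtracting a multiple of a fixed smooth periodic function that has mean one and vanishes on $S$. Call the result $r_g$.

The function $f-F$ is bounded and vanishes on $U'$. Therefore $\|r_g\|_\beta\le C\exp(-c'/h^2)$ uniformly in $g\le h$, and $r_g$ depends continuously on $w$ by dominated convergence. On the other hand, the Fourier series of $G$ gives

$$\Lambda\le2+\sum_{k\in\mathbb Z^d\setminus\{0\}}\big[\exp(2\pi^2h^2|k|^2)-1\big]^{-1}=O(h^{-d-2}).$$

So $\|r_g\|_\beta\le\eta_0/2$ for small $h$, and we may repeat the fixed point argument with $e_0'+r_g$ in place of $e_0'$. Equation (10) becomes $T_gF+r_g=F-\bar q$, and again $\bar q=0$. On $S$ this says $T_gf=f$. ∎

**Proof of Theorem 2.1:** Take $\theta=1/2$ and $\eta_j=\epsilon_{j+1}/(2\Lambda)$. Suppose that $s_0,\dots,s_{j-1}$ have been chosen, where $j\ge1$. The range of $u_j$ is then a fixed relatively compact subset of $\mathcal C$, and $L_s*u\to u$ uniformly on this set as $s\to0$. Choose $s_j\le h$ so that $\|D_ju_j\|\le\eta_j$ throughout. By (7),

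$$\|u_{j+1}\|_*\le2\Lambda\eta_j=\epsilon_{j+1}.$$

Thus (8) holds, and Lemma A.3 provides $g_0$. ∎

**Proof of Theorem 2.2:** Define $\rho$ by $\rho^{\beta-d}=1/4$, and put

$$\theta=2\rho^\beta=\rho^d/2,\qquad s_j=\alpha h\rho^j\quad(j\ge1).$$

The number $\alpha\in(0,1]$ will be chosen independently of $h$. Write $\|u\|_{\beta,h}=\|u(h\,\cdot)\|_\beta$, which is at most $\|u\|_\beta$. We verify (8) using three estimates.

First, $(P_0z)(h\,\cdot)=L*[z(h\,\cdot)]$. Since $\|Gq\|\le\delta$, equations (6) and (7) and Lemma A.2(i) give

$$\|u_1\|_{\beta,h}\le M\quad\text{on }\mathcal D,\tag{11}$$

with $M$ independent of $h$, $\alpha$ and the $\eta_j$.

Second, there is $C_1\ge1$, independent of $h$ and $\alpha$, such that

$$\|D_j\cdots D_{k+1}u\|\le C_1\alpha\,\theta^{j-k}\|u\|_{\beta,h}\qquad(j>k\ge0).\tag{12}$$

To see this, note that $D_iu$ is the average of the differences $\Delta_{s_iz}u=u-u(\cdot-s_iz)$ over $z\sim L$, and that

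$$\|\Delta_{z_0}\cdots\Delta_{z_d}v\|\le C\|v\|_\beta\,|z_0|^{\beta-d}|z_1|\cdots|z_d|.$$

If $j-k\ge d+1$, this bounds $\|D_j\cdots D_{j-d}u\|$ by $C(\alpha\rho^{j-d})^\beta\|u\|_{\beta,h}$. Each remaining factor has norm at most $2$, and (12) follows. If $j-k\le d$, use $\|D_ju\|\le C\alpha\|u\|_{\beta,h}$ and $\theta^{j-k}\ge\theta^d$. For the empty product, $j=k$, (12) holds without the factor $\alpha$.

Third, there is $\kappa(\alpha)$, independent of $h$ and tending to $0$ with $\alpha$, such that

$$\|GD_1u\|\le2\|D_1u\|+2\kappa(\alpha)\|u\|.\tag{13}$$

To prove this, write $1-\widetilde L(\xi)=|\xi|^2\widetilde\Phi(\xi)$ with $\Phi$ integrable. For the normal kernel, $\Phi=\frac12\int_0^1K_{\sqrt t}\,dt$. Otherwise $\Phi=\Gamma-\Gamma*L$, where $\Gamma$ is the fundamental solution of the negative Laplacian; this has compact support by the mean value property, since $L$ is radial. In both cases $\widetilde\Phi$ is smooth. It has no zeros, because $|\widetilde L|<1$ away from $0$ and $\widetilde\Phi(0)=\int|x|^2L/(2d)$.

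Take $\psi_0\in C_c^\infty$ with $0\le\psi_0\le1$ and $\psi_0(0)=1$, and put $\ell=(1-\psi_0)\widetilde L$. This is the transform of an integrable function, and it never equals $1$. By Wiener's lemma, $\ell/(1-\ell)=\widetilde H_1$ for some integrable $H_1$. Then, for $\xi\ne0$,

$$\frac{\widetilde L}{1-\widetilde L}=\widetilde H_1+\frac{\widetilde H_2}{|\xi|^2},\qquad\text{where}\quad\widetilde H_2=\frac{\psi_0\widetilde L}{(1-\ell)\widetilde\Phi}\in C_c^\infty .$$

With $b=\alpha\rho$, the function

$$R=H_1-L_b*H_1+b^2H_2*\Phi_b$$

has transform $\widetilde L(\xi)[1-\widetilde L(b\xi)]/[1-\widetilde L(\xi)]$ for $\xi\ne0$. Its norm $\kappa(\alpha)=\int|R|$ tends to $0$ with $\alpha$. Comparing Fourier coefficients shows that $D_0(D_1u+R_h*u)=D_1u$. So $GD_1u$ equals $D_1u+R_h*u$ minus its mean, which proves (13).

Now (7) gives, for $j\ge1$,

$$u_{j+1}=D_j\cdots D_1u_1-\sum_{k=1}^jD_j\cdots D_{k+1}e_k .$$

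Apply (13) with $u=D_j\cdots D_2u_1$, and then (11) and (12), to get

$$\|D_j\cdots D_1u_1\|_*\le2C_1M\,[\alpha+\kappa(\alpha)/\theta]\,\theta^j .$$

Fix $\alpha$ so small that the right side is at most $\delta\theta^{j+1}/2=\epsilon_{j+1}/2$. Take $\eta_k=2^{-k-1}\epsilon_{k+1}/(C_1\Lambda)$ for $k\ge0$. The sum over $k$ then has $\|\cdot\|_*$-norm at most

$$\sum_{k=1}^j\Lambda C_1\theta^{j-k}\eta_k\le\epsilon_{j+1}/2 .$$

Thus (8) holds, and Lemma A.3 provides a zero-bias function $g_0\le h$.

Finally, $f\le(\sup f/m)F$ everywhere, and $K_{g_0(y)}\le2^ds_j^{-d}\sup K$ for $y\in A_j$. By (9),

$$\int K_{g_0(y)}(x-y)^2f(y)\,dy\le C\sum_{j\ge0}s_j^{-d}\,T_{g_0}(F1_{A_j})(x)\le\frac{C'}{h^d}\Big(1+\sum_{j\ge2}(\theta/\rho^d)^j\Big).$$

Since $\theta/\rho^d=1/2$, this proves (3). The numbers $M$, $\alpha$, $C'$ and the threshold for $h$ depend on $f$ only as stated. ∎

**Proof of Theorem 2.3:** After a change of location and scale, assume $S\supset[-10,10]^d$. By a theorem of Banach (1930), any square summable sequence can be prescribed as the Fourier coefficients, at the frequencies $2^j$, of a real continuous $2\pi$-periodic function. Prescribe $1/j$, subtract the mean, and integrate $d$ times. This yields a periodic, $d$ times continuously differentiable function $u$ whose Fourier coefficients $c_\lambda$ satisfy

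$$\sum_{j\ge1}2^{jd}|c_{2^j}|=\infty.\tag{14}$$

Let $f$ be a bounded, positive, $d$ times continuously differentiable density that equals $a_0+a_1u(x_1)$ on $[-10,10]^d$, with $a_1>0$.

Choose $\chi\in C_c^\infty((-8,8)^d)$ such that $\int\chi(x)v(x_1)\,dx$ is the mean of $v$ for every continuous $2\pi$-periodic $v$. A mollified uniform density on $[-\pi,\pi]$, multiplied by a smooth density in the other coordinates, has this property. Put

$$I_\lambda(y,s)=\int\chi(x)e^{-i\lambda x_1}K_s(x-y)\,dx .$$

If $T_gf=f$ on $S$, then $a_1c_\lambda=E\,I_\lambda(X,g(X))$ for all integers $\lambda\ge1$.

Apply Parseval's identity to $I_\lambda$, and split the integral according to whether the argument of $\widetilde\chi$ exceeds $\lambda/2$ in norm. This gives

$$|I_\lambda(y,s)|\le C\min\{1,(s\lambda)^{-\nu}\}+C\lambda^{-\nu}.$$

If $s\le1$ and $y\notin[-9,9]^d$, then $\chi K_s(\cdot-y)$ vanishes or, for the normal kernel, has derivatives of each order bounded uniformly in $y$ and $s$. In that case $|I_\lambda|\le C\lambda^{-\nu}$. Since $\nu>d$, it follows that for all $y$ and $s$,

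$$\sum_{j\ge1}2^{jd}|I_{2^j}(y,s)|\le C+Cs^{-d}\,1\{s\le1,\ y\in[-9,9]^d\}\le C+C'\int_SK_s(x-y)^2dx .$$

Put $(y,s)=(X,g(X))$ and take expectations. By (14), $\int_SE\,K_{g(X)}(x-X)^2dx=\infty$. As $\int_Sf^2$ is finite, the integrated variance is infinite. ∎
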